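# A Transversal Inequality with Applications to Structured Sparsity and Multitask Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rademacher complexity of a union of classes exceeds the largest individual complexity by at most 24 times the complexity of the worst transversal, that is, the worst choice of one function from each class. This replaces the remainder of order $\sqrt{\ln M}$ in an inequality of Maurer, Pontil and Romera-Paredes. The new bound has the correct order for every family of classes, and no monotone remainder improves it by more than a universal factor. We describe the remainder geometrically and find the sharp form of the inequality when only transversals of simultaneous maximizers are admitted.

**Keywords:** Bernoulli processes, couplings, Rademacher complexity, structured sparsity, union bounds.

## 1 Introduction

For a class $\mathcal F$ of real functions and a sample $\mathbf x=(x_1,\dots,x_n)$, the Rademacher complexity is
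$$\mathcal R(\mathcal F,\mathbf x)=\frac2n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\epsilon_if(x_i),$$
where the $\epsilon_i$ are independent uniform signs. It controls the gap between true and empirical risk (Bartlett and Mendelson, 2002). Since it depends only on the vectors of function values, we work with
$$b(A)=\mathbb E\sup_{z\in A}\langle\epsilon,z\rangle,\qquad A\subset\mathbb R^n \text{ bounded}.$$

Many classes are unions of simpler ones, or convex hulls of such unions. In multiple kernel learning, for instance, there is one class for each kernel. Let $A=\bigcup_mA_m$, let $S=\sup_mb(A_m)$, and let $\sigma$ be the radius of the smallest Euclidean ball containing $A$. For $M\ge4$ sets, Maurer, Pontil and Romera-Paredes (2014, Lemma 2) proved
$$b(A)\le S+4\sigma\sqrt{\ln M}.\tag{1}$$
They write $\sup_{z\in A}\|z\|$ in place of $\sigma$, which is equivalent because $b$ is translation invariant. The strong parameter $S$ enters (1) with coefficient one. The remainder, however, charges for the classes as though they fluctuated independently, and it can be much larger than $b(A)$ itself.

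We show that it suffices to pay for one point from each set. A *transversal* is a choice of points $z_m\in A_m$, one for each $m$. Define
$$\tau=\sup_{(z_m)}\ \mathbb E\sup_m\langle\epsilon,z_m\rangle ,$$
where the first supremum runs over all transversals. The transversal is thus fixed before the signs are drawn.

**Theorem 1.** *For every finite or infinite family of at least two nonempty sets $A_m\subset\mathbb R^n$ with bounded union $A$,*
$$\max\{S,\tau\}\ \le\ b(A)\ \le\ S+4\tau+7\sigma\ \le\ S+24\,\tau .$$

**Corollary 2.** *Let $\mathfrak S=\sup_m\mathcal R(\mathcal F_m,\mathbf x)$ and $\mathfrak T=\sup_{f_m\in\mathcal F_m}\mathcal R(\{f_m\}_m,\mathbf x)$. Then*
$$\max\{\mathfrak S,\mathfrak T\}\le\mathcal R\Big(\bigcup_m\mathcal F_m,\mathbf x\Big)\le\mathfrak S+24\,\mathfrak T .$$

The maximal inequality for $M$ points gives $\tau\le\sigma\sqrt{2\ln M}$, so (1) is recovered up to its constant. The gain can be an unbounded factor (Section 3.2).

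The theorem is optimal in two senses. First, its upper and lower bounds are within a factor 25 of each other for every family. Second, suppose that $b(A)\le S+W(A_1,\dots,A_M)$ holds for all families, with a remainder $W$ that is nondecreasing under inclusion in each argument. Applying this to singletons $\{z_m\}\subset A_m$, for which $S=0$, shows that $W\ge\tau$.

The next result identifies the families for which $\tau$ is small.

**Theorem 3.** *Let $2\le M<\infty$. Let $\Gamma$ be the infimum of all $r$ for which there are a set $A_0$ with $b(A_0)\le r$ and a numbering of the family such that*
$$\operatorname{dist}(z,A_0)\le \frac r{\sqrt{\ln 2m}}\qquad\text{for all }z\in A_m,\ 1\le m\le M.$$
*Then $\tau/4\le\Gamma\le25\,\tau$.*

For a continuum of classes a transversal may be dense in $A$, and it is then useful to admit fewer transversals. For compact $A_m$, fix a Borel choice of maximizers $z_m(x)$ of $\langle x,\cdot\rangle$ on $A_m$. We call the transversals $(z_m(x))_m$ *aligned* and put
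$$\tau_*=\sup_{x\ne0}\ \mathbb E\sup_m\langle\epsilon,z_m(x)\rangle\ \le\ \tau .$$

**Theorem 4.** *(i) For every family of nonempty compact sets with bounded union,*
$$b(A)\le S+\sqrt{2S\tau_*}+3\tau_* .$$
*(ii) The order of the middle term cannot be reduced. There is a universal $C$ such that for every $q\in(0,1)$ some finite family has $S\le C/q$, $\tau_*\le Cq$ and $b(A)=S+1$.*

Several refinements of (1) are known. The logarithmic Sobolev inequality on the cube lowers the constant from 4 to 2 (Boucheron et al., 2013, Theorem 5.3). Classes can be given unequal weights, as in Hytönen and Veraar (2008) for Gaussian vectors and Massart and Rivoirard (2025) for signs. The Euclidean norm can be replaced by weak moments (Dilworth and Montgomery-Smith, 1993). For symmetric sets, the results of Strzelecka, Strzelecki and Tkocz (2017) and a union bound give
$$b(A)\le S+C\max_m\sup_{z\in A_m}\|\langle\epsilon,z\rangle\|_{L_{2+\ln m}}.\tag{2}$$
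Each of these remainders bounds $\tau$ from above, up to a constant, and none has the order of $\tau$ in general. We do not claim that our numerical constants are optimal: when $\tau$ is close to $\sigma\sqrt{2\ln M}$, the remainder $2\sigma\sqrt{\ln M}$ is smaller than ours by a constant factor. The Bernoulli theorem (Bednorz and Latała, 2014; see also Liu and Zadik, 2026) determines $b(A)$ from the geometry of $A$, but only up to a constant multiplying the whole quantity. We do not use it.

The closest antecedent is Gaussian. The Maurey–Pisier inequality (Pisier, 1986) states that
$$\mathbb E\Psi(F(g)-\mathbb EF(g))\le\mathbb E\Psi\big(\tfrac\pi2DF(g)g'\big)$$
for Lipschitz $F$, convex $\Psi$ and independent standard normal vectors $g,g'$. With $\Psi=\max$ it yields the Gaussian analogue of $b(A)\le S+\frac\pi2\tau_*$. By Theorem 4(ii), that inequality is false for signs with any constant, so Theorem 1 needs another argument. Talagrand (1993) found a related failure of Pisier's inequality on the cube.

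Our proof combines the sequential coupling of Marton (1996), the soft covering method of information theory (Wyner, 1975; Hayashi, 2006), and the control of selection bias by mutual information (Russo and Zou, 2016). The proof of Theorem 4(i) adapts the Maurey–Pisier rotation.

Section 2 contains the proofs and Section 3 the applications. Two auxiliary lemmas are proved in the appendix. Throughout, $C$ denotes a universal constant whose value may change.

## 2 Theory

Since $\epsilon$ takes finitely many values, $b(A)$ is the supremum of its values over finite subfamilies. The same holds for $\sigma$, by Helly's theorem. Taking closures changes none of $b(A),S,\tau,\sigma$. We may therefore assume that the family is finite and its members are compact.

We will use the following form of the contraction principle. If the $\xi_i$ are independent and centered with $|\xi_i|\le c$, and $\Psi$ is convex, then
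$$\mathbb E\Psi(\xi)\le\mathbb E\Psi(c\epsilon).\tag{3}$$
To see this, draw conditionally independent signs with means $\xi_i/c$ and apply Jensen's inequality.

### 2.1 The Proof of Theorem 1

We need a standard concentration inequality and two numerical estimates.

**Lemma 5.** *If $f$ is convex and $L$-Lipschitz, then $\ln\mathbb Ee^{\lambda f(\epsilon)}\le\lambda\mathbb Ef(\epsilon)+\lambda^2L^2$ for all $\lambda>0$.*

**Lemma 6.** *(i) Let $\kappa(\theta)=\frac12[(1+\theta)^{4/3}+(1-\theta)^{4/3}]$. For $0\le u\le1$,*
$$(1+u)^{2/3}\,\kappa\Big(\frac u{1+u}\Big)+(1-u)^{2/3}\le2 .$$
*(ii) For $w\ge0$, $\ \ln(1+w)\le1.53\,w^{1/4}$.*

We prove a more general statement, which allows arbitrary convex functions and arbitrary penalties. Let $\epsilon'$ be an independent copy of $\epsilon$.

**Theorem 7.** *Let $F_1,\dots,F_M$ be convex functions on $\mathbb R^n$, and suppose that $F_m$ has a subgradient $z_m(x)\in A_m$ at every $x\in\{-1,1\}^n$. Then for all real $a_1,\dots,a_M$,*
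$$\mathbb E\max_m\big(F_m(\epsilon)-\mathbb EF_m(\epsilon)-a_m\big)\le V+7\sigma,\tag{4}$$
*where $V=\sup_{(z_m)}\mathbb E\max_m\big(2\langle\epsilon+\epsilon',z_m\rangle-a_m\big)$ and the supremum runs over all transversals.*

The plan is to bound the left side of (4) using a random transversal evaluated at a random sign vector $Y$. The two are dependent, but their mutual information is bounded by an absolute constant.

**Proof.** Subtracting a common linear function from the $F_m$, and translating the $A_m$ accordingly, changes neither side. So assume $\|z\|\le\sigma$ on $A$.

Let $J=J(\epsilon)$ be the first index attaining the maximum in (4). Put $p_m=\Pr\{J=m\}$ and $Z=z_J(\epsilon)$. We discard the indices with $p_m=0$, which can only decrease $V$.

*Step 1: removing the dependence on $J$.* Let $u_i=\mathbb E[\epsilon_i\mid J,\epsilon_1,\dots,\epsilon_{i-1}]$. Given $J=m$, each possible value of $\epsilon$ has probability $2^{-n}/p_m$. The chain rule for probabilities therefore gives
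$$\prod_{i=1}^n(1+u_i\epsilon_i)=\frac1{p_J}.\tag{5}$$
Set
$$\theta_i=\frac{(u_i\epsilon_i)_+}{1+u_i\epsilon_i}\in[0,\tfrac12],\qquad \eta_i=\epsilon_i\big(1-2\cdot\mathbf 1\{U_i<\theta_i\}\big),$$
where the $U_i$ are uniform on $[0,1]$ and independent of each other and of $\epsilon$. Let $\mathcal G_i$ be generated by $J$ and $(\epsilon_j,U_j)_{j\le i}$. Then $\eta_i$ is a $\mathcal G_i$-measurable sign, and
$$\mathbb E[\eta_i\mid\mathcal G_{i-1}]=u_i-\mathbb E[2\theta_i\epsilon_i\mid\mathcal G_{i-1}]=u_i-\big((u_i)_+-(-u_i)_+\big)=0 .$$
Hence $\eta$ is uniform on the cube and independent of $J$. The left side of (4) thus equals $\mathbb E[F_J(\epsilon)-F_J(\eta)-a_J]$. By the subgradient inequality it is at most $\mathbb E[\langle\epsilon-\eta,Z\rangle-a_J]$.

*Step 2: a noisy version of $\epsilon-\eta$.* Let $\delta_i$ be fair $\{0,1\}$-valued variables, independent of each other and of everything above. Put
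$$Y_i=\delta_i\epsilon_i-(1-\delta_i)\eta_i .$$
Given $\epsilon$, the $Y_i$ are independent signs with means $\theta_i\epsilon_i=\frac12\mathbb E[\epsilon_i-\eta_i\mid\epsilon]$. Since $Z$ and $J$ are functions of $\epsilon$, the left side of (4) is at most
$$\mathbb E\big[2\langle Y,Z\rangle-a_J\big].\tag{6}$$
With respect to the uniform measure, $Y$ has conditional density $k(y\mid\epsilon)=\prod_i(1+\theta_i\epsilon_iy_i)$ and marginal density $\rho(y)=\mathbb Ek(y\mid\epsilon)>0$.

The vector $Y$ is the average of $(2\delta_i\epsilon_i)_i$ and $(-2(1-\delta_i)\eta_i)_i$. Each of these has the law of $\epsilon+\epsilon'$, so $\mathbb E\Psi(Y)\le\mathbb E\Psi(\epsilon+\epsilon')$ for convex $\Psi$.

For a fixed transversal $z$, let $H_z(y)=\max_m(2\langle y,z_m\rangle-a_m)$. The function $(x,x')\mapsto H_z(x+x')$ is convex and $\sqrt8\,\sigma$-Lipschitz on $\mathbb R^{2n}$. Taking $\Psi=e^{\lambda H_z}$ and applying Lemma 5, we obtain
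$$\ln\mathbb Ee^{\lambda H_z(Y)}\le\lambda V+8\lambda^2\sigma^2,\qquad\lambda>0.\tag{7}$$

*Step 3: a likelihood ratio.* Let $R=p_J\,k(Y\mid\epsilon)$. By (5),
$$\mathbb E[R^{1/3}\mid\epsilon]=\prod_{i=1}^n\kappa(\theta_i)(1+u_i\epsilon_i)^{-1/3}.$$
The $i$-th factor is $\mathcal G_i$-measurable. Its conditional mean given $\mathcal G_{i-1}$ is half the left side of Lemma 6(i) with $u=|u_i|$, and so is at most one. Successive conditioning gives
$$\mathbb ER^{1/3}\le1.\tag{8}$$

*Step 4: a random transversal.* Statements (6)–(8) involve only the joint law of $(\epsilon,Y)$, which we now realize differently. Take independent vectors $\xi^m$, with $\xi^m$ uniform on $\{x:J(x)=m\}$. Draw $J$ with law $(p_m)$ independently of $\xi=(\xi^m)_m$, set $\epsilon=\xi^J$, and draw $Y$ with density $k(\cdot\mid\epsilon)$.

The points $\zeta_m=z_m(\xi^m)$ form a transversal with $\zeta_J=Z$. So (6) is at most $\mathbb EH_\zeta(Y)$.

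Given $\xi$, the density of $Y$ is $\rho_\xi(y)=\sum_mp_mk(y\mid\xi^m)$. Apply the entropy inequality $\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$ conditionally on $\xi$, with $f=\lambda H_\zeta$ and with $Q,P$ of densities $\rho_\xi,\rho$. Together with (7) this gives
$$\mathbb EH_\zeta(Y)\le V+8\lambda\sigma^2+\frac I\lambda,\qquad I=\mathbb E\ln\frac{\rho_\xi(Y)}{\rho(Y)}.\tag{9}$$

Given $(J,\epsilon,Y)$, the vectors $\xi^m$ with $m\ne J$ keep their original laws. Therefore
$$\mathbb E[\rho_\xi(Y)\mid J,\epsilon,Y]\le R+\rho(Y).$$
We also have $\mathbb E[1/\rho(Y)]=1$. By Jensen's inequality, Lemma 6(ii), Hölder's inequality and (8),
$$I\le\mathbb E\ln\Big(1+\frac R{\rho(Y)}\Big)\le1.53\,\big(\mathbb ER^{1/3}\big)^{3/4}\Big(\mathbb E\frac1{\rho(Y)}\Big)^{1/4}\le1.53 .$$
Optimizing $\lambda$ in (9) yields the bound $V+\sigma\sqrt{32\cdot1.53}\le V+7\sigma$. ∎

**Proof of Theorem 1.** The lower bound holds because every $A_m$ and every transversal is contained in $A$.

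For the upper bound, apply Theorem 7 with $F_m(x)=\sup_{z\in A_m}\langle x,z\rangle$ and $a_m=0$. The left side of (4) is at least $b(A)-S$, and $V\le4\tau$.

Since $4+14\sqrt2<24$, it remains to show that $\sigma\le2\sqrt2\,\tau$. Put the center of the smallest ball containing $A$ at the origin. The center lies in the convex hull of the contact points, so $0=\sum_j\alpha_jv_j$ with $\alpha_j>0$, $v_j\in A$ and $\|v_j\|=\sigma$. Assign each $v_j$ to a set of the family that contains it.

If all the $v_j$ are assigned to one set, take any $v$ in another set. Then $\langle v_j,v\rangle\le0$ for some $j$. Otherwise, split the sum into the terms assigned to one of these sets and the remaining terms. The two parts are opposite vectors, so $\langle v_j,v_l\rangle\le0$ for some pair assigned to different sets.

In both cases some transversal contains points $z,z'$ with $\|z-z'\|\ge\sigma$. The Khintchine inequality $\mathbb E|\langle\epsilon,v\rangle|\ge\|v\|/\sqrt2$ (Szarek, 1976) now gives
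$$\tau\ge\tfrac12\mathbb E|\langle\epsilon,z-z'\rangle|\ge\frac\sigma{2\sqrt2}.\qquad∎$$

### 2.2 The Proof of Theorem 3

**Proof.** Suppose that $r>0$ is admissible in the definition of $\Gamma$, with $A_0$ closed. Write a transversal as $z_m=v_m+w_m$, where $v_m\in A_0$ and $\|w_m\|\le r/\sqrt{\ln2m}$. Hoeffding's inequality gives $\Pr\{\langle\epsilon,w_m\rangle>sr\}\le(2m)^{-s^2/2}$. Hence
$$\mathbb E\max_m\langle\epsilon,z_m\rangle\le r+2r+r\int_2^\infty\sum_m(2m)^{-s^2/2}\,ds\le4r ,$$
which proves $\tau\le4\Gamma$.

For the other inequality we may assume $\tau>0$, since otherwise $A$ is a single point. Choose a transversal $(z_m)$ attaining $\tau$, and put
$$h(x)=\max_l\langle x,z_l\rangle,\qquad h_m(x)=\max_{l\ne m}\langle x,z_l\rangle,\qquad\Delta_m=\mathbb E[h(\epsilon)-h_m(\epsilon)]\in[0,\tau].$$
The sum $\sum_m(h-h_m)(x)$ is the gap between the two largest of the numbers $\langle x,z_l\rangle$. It is therefore at most $2h(x)-\langle x,z_1+z_2\rangle$, and so $\sum_m\Delta_m\le2\tau$. Renumber the family so that $\Delta_m\le2\tau/m$.

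Fix $z\in A_m$ and let $G(x)=\langle x,z\rangle-h(x)$. Replacing $z_m$ by $z$ cannot improve the transversal, so
$$\mathbb EG(\epsilon)_+\le\mathbb E\big(\langle\epsilon,z\rangle-h_m(\epsilon)\big)_+\le\Delta_m .$$
Since $\mathbb EG(\epsilon)=-\tau$, we also have $\mathbb E(-G(\epsilon))_+\le2\tau$.

Let $x\in[-1,1]^n$ satisfy $\|x\|^2\le\ln2m$, and let $Y$ be a vector of independent signs with mean $x$. Its density with respect to the uniform measure has second moment $\prod_i(1+x_i^2)\le2m$. By the Cauchy–Schwarz and Markov inequalities,
$$\Pr\{G(Y)>16\tau\}\le\Big(2m\,\frac{\Delta_m}{16\tau}\Big)^{1/2}\le\frac12 .$$
The function $-G$ is sublinear, so $G(x)-G(Y)\le-G(Y-x)$. Using (3) with $c=2$, we get
$$\tfrac12\big(G(x)-16\tau\big)\le\mathbb E\big(G(x)-G(Y)\big)_+\le\mathbb E\big(-G(Y-x)\big)_+\le4\tau .$$
Thus $G(x)\le24\tau$. By homogeneity, for all $x\in\mathbb R^n$,
$$\langle x,z\rangle\le h(x)+24\tau\|x\|_\infty+\frac{24\tau}{\sqrt{\ln2m}}\|x\|.$$
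The first two terms on the right form the support function of $A_0=\operatorname{conv}\{z_l\}+24\tau B_1$, where $B_1$ is the unit ball of $\ell_1^n$. By separation, $\operatorname{dist}(z,A_0)\le24\tau/\sqrt{\ln2m}$. Finally, $b(A_0)=25\tau$. ∎

### 2.3 The Proof of Theorem 4

**Proof of (i).** Let $F_m$ be the support function of $A_m$. Let $w$ be the 4-periodic function with $w(v)=v$ on $[-1,1]$ and $w(v)=2-v$ on $[1,3]$. For $0<\theta\le\frac12$, let $\psi$ be $w/(2\theta)$ truncated to $[-1,1]$. Then $\psi$ is odd and $\psi(2-v)=\psi(v)$.

With $U_i$ independent and uniform modulo 4, set
$$X_i(s)=\psi(U_i+s),\qquad\epsilon_i=\operatorname{sign}X_i(0).$$
Let $J=J(\epsilon)$ maximize $F_m(\epsilon)$. We follow $F_J$ from $\epsilon$ to $X(0)$ and then along the path to $X(1)$.

First, the variables $|X_i(0)|$ are independent of $\epsilon$ and have mean $1-\theta$. Given $\epsilon$, the coordinates of $(1-\theta)\epsilon-X(0)$ are therefore independent, centered and bounded by $1-\theta$. We have
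$$(1-\theta)F_J(\epsilon)\le F_J(X(0))+\max_m\langle(1-\theta)\epsilon-X(0),z_m(\epsilon)\rangle ,$$
so (3) gives $(1-\theta)(b(A)-\tau_*)\le\mathbb EF_J(X(0))$.

Second, the Lipschitz function $s\mapsto F_m(X(s))$ has derivative $\langle X'(s),z_m(X(s))\rangle$ for almost every $s$. Indeed, $r\mapsto F_m(X(r))-\langle X(r),z_m(X(s))\rangle$ has a minimum at $r=s$. The reflection $v\mapsto2-v$ shows that, given $X(s)$, the coordinates of $X'(s)$ are independent and symmetric. They are bounded by $1/(2\theta)$, and $X(s)\ne0$ almost surely. By (3),
$$\mathbb E\big[F_J(X(0))-F_J(X(1))\big]\le\int_0^1\mathbb E\max_m\langle-X'(s),z_m(X(s))\rangle\,ds\le\frac{\tau_*}{2\theta}.$$

Third, the map $U_i\mapsto-U_i$ preserves $X_i(1)$ and reverses $\epsilon_i$. Hence $X(1)$ is independent of $\epsilon$, and $\mathbb EF_J(X(1))\le S$ by (3).

Combining the three estimates,
$$b(A)\le\tau_*+\frac{S+\tau_*/2}{1-\theta}+\frac{\tau_*/2}\theta .$$
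The infimum of the right side over $0<\theta\le\frac12$ is $S+2\tau_*+\sqrt{2S\tau_*+\tau_*^2}$, which proves (i). ∎

**Proof of (ii).** We construct the support functions. Take $n\ge q^{-3}$, and let
$$\phi(s)=\cos^2(\pi s/2),\qquad \chi(s)=s+\pi^{-1}\sin\pi s .$$
Then $\chi'=2\phi$, $(\phi')^2\le\pi^2\phi$, $\phi(\pm1)=0$ and $\chi(\pm1)=\pm1$. For $y\in\{-1,1\}^n$ define
$$N(x)=\frac1{qn}\sum_i\phi(x_i),\qquad L_y(x)=\frac1n\sum_iy_i\chi(x_i),\qquad G_y=(1-N)_+^3\,L_y .$$
At points of the sphere $\|x\|=\sqrt n$ where $N\le1$, we have
$$|L_y|\le2,\qquad\|\nabla L_y\|\le\frac2{\sqrt n},\qquad\|\nabla L_y\|_1\le2q,\qquad\|\nabla^2L_y\|\le\frac\pi n,$$
$$\|\nabla N\|\le\frac\pi{\sqrt{qn}},\qquad\|\nabla^2N\|\le\frac{\pi^2}{2qn}.$$
The function $G_y$ is $C^2$ and vanishes where $N\ge1$. Put $r_y=G_y-\langle x,\nabla G_y\rangle$. On the whole sphere,
$$\|\nabla G_y\|\le \frac C{\sqrt{qn}},\qquad\|\nabla^2G_y\|\le \frac C{qn},\qquad|r_y|\le \frac C{\sqrt q}.$$

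Let $F_y$ be the positively homogeneous function of degree one that equals $\Lambda+G_y$ on the sphere, where $\Lambda$ is a constant. At a point $x$ of the sphere, with $\Pi$ the projection onto $x^\perp$,
$$\nabla F_y=\nabla G_y+\frac{\Lambda+r_y}n\,x,\qquad\nabla^2F_y=\Pi\Big(\nabla^2G_y+\frac{\Lambda+r_y}n\,\mathrm{Id}\Big)\Pi .$$
Choose $\Lambda$ to be a sufficiently large universal multiple of $1/q$, so that the Hessian is positive semidefinite. Then $F_y$ is convex on every line missing the origin, and hence convex by continuity. It is thus the support function of a compact set $A_y$, with $z_y(x)=\nabla F_y(x)$ for $x\ne0$.

On the cube, $F_y(\epsilon)=\Lambda+\langle y,\epsilon\rangle/n$. Therefore $S=\Lambda$ and $b(A)=\Lambda+1$.

To bound $\tau_*$ it suffices to take $x$ on the sphere, where
$$z_y(x)=\frac\Lambda nx+(1-N)_+^3\nabla L_y-3(1-N)_+^2L_y\nabla N+\frac{r_y}nx .$$
The first term does not depend on $y$. The second has $\ell_1$-norm at most $2q$. Each of the last two lies on a line that does not depend on $y$ and has length at most $C/\sqrt{qn}$. Hence $\tau_*\le2q+C/\sqrt{qn}\le Cq$. ∎

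## 3 Application Examples

We write $\hat C(\mathbf x)=\frac1n\sum_ix_i\otimes x_i$ for the uncentered empirical covariance of a sample in a Hilbert space, and $\lambda_{\max}$ for the largest eigenvalue.

### 3.1 Structured Sparsity

Let $P_1,\dots,P_M$ be bounded symmetric operators. Let $\mathcal F$ consist of the functions $x\mapsto\sum_m\langle v_m,P_mx\rangle$ with $\sum_m\|v_m\|\le1$. This setting covers the group lasso, overlapping groups and multiple kernel learning.

The class $\mathcal F$ is the convex hull of the classes $\mathcal F_m=\{\langle v,P_m\cdot\rangle:\|v\|\le1\}$. Put $s^2=\max_m\operatorname{tr}\hat C(P_m\mathbf x)/n$. Jensen's inequality and the Khintchine–Kahane inequality with constant $\sqrt2$ (Latała and Oleszkiewicz, 1994) give $\sqrt2\,s\le\mathfrak S\le2s$. By Corollary 2,
$$\max\{\sqrt2\,s,\ \mathfrak T\}\le\mathcal R(\mathcal F,\mathbf x)\le2s+24\,\mathfrak T,$$
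where
$$\mathfrak T=\frac2n\sup_{\|v_m\|\le1}\mathbb E\max_m\sum_i\epsilon_i\langle v_m,P_mx_i\rangle .$$
Here $\mathfrak T$ is the complexity of the worst nonnegative lasso formed from one scalar feature per group. For every sample, this quantity and the largest trace determine the complexity of $\mathcal F$ up to a universal factor.

For an explicit estimate, let $\lambda=\max_m\lambda_{\max}(\hat C(P_m\mathbf x))$, and let $\lambda^\circ$ be the same quantity for the centered sample. Split each point of a transversal into a constant vector and a vector with mean zero. Their lengths are at most $\sqrt{n\lambda}$ and $\sqrt{n\lambda^\circ}$, so
$$\mathfrak T\le2\sqrt{\frac\lambda n}+2\sqrt{\frac{2\lambda^\circ\ln M}n}.$$
The logarithm multiplies only the centered eigenvalue, although the class acts on uncentered data. The remainder in (1), as applied by Maurer et al. (2014), is $8\sqrt{\lambda\ln M/n}$.

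### 3.2 Unions of Binary Classes

Suppose that the functions take values in $\{0,1\}$, and let $d$ be the largest VC dimension of a transversal. Always $d\le\log_2M$. A set $B\subset\{0,1\}^n$ of VC dimension at most $d$ satisfies $b(B)\le C\sqrt{dn}$ (see Boucheron et al., 2013, Chapter 13). Corollary 2 therefore gives
$$\mathcal R\Big(\bigcup_m\mathcal F_m,\mathbf x\Big)\le\sup_m\mathcal R(\mathcal F_m,\mathbf x)+C\sqrt{\frac dn}.$$
The VC dimensions of the individual classes play no role in the remainder.

Suppose, for example, that any two sets from *different* classes are nested or disjoint. No transversal can then trace both $\{1,2\}$ and $\{2,3\}$ on three points. So $d\le2$ and $\tau\le C\sqrt n$, however many classes there are.

Already for the $n$ thresholds $A_m=\{\mathbf 1_{\{1,\dots,m\}}\}$, the remainders in (1) and (2) are at least of order $\sqrt{n\ln n}$. This holds for every numbering and every choice of origin, because two of the thresholds numbered above $n/2$ differ in at least $n/2-1$ coordinates.

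### 3.3 Subspace Learning

Consider $T$ tasks with samples $\mathbf x_t=(x_{t1},\dots,x_{tn})$. Task $t$ uses the predictor $x\mapsto\sum_{k=1}^KW_{tk}\langle d_k,x\rangle$, where $\|d_k\|\le1$ and each row of $W$ has Euclidean norm at most one. For each $W$ let
$$A_W=\Big\{\Big(\sum_kW_{tk}\langle d_k,x_{ti}\rangle\Big)_{t,i}:\ \|d_k\|\le1\Big\}\subset\mathbb R^{nT}.$$
The multitask complexity is $\mathcal R=\frac2{nT}b(\bigcup_WA_W)$. Theorem 4 applies to this continuum of sets without a covering argument.

Let $\hat C(\mathbf x)$ be the covariance of the pooled data. Put $\lambda_t=\lambda_{\max}(\hat C(\mathbf x_t))$ and $\bar\lambda=\frac1T\sum_t\lambda_t$. As in Maurer et al. (2014), the Cauchy–Schwarz inequality gives $S^2\le KnT\operatorname{tr}\hat C(\mathbf x)$.

In a direction $y\in\mathbb R^{nT}$, choose as maximizer the dictionary in which $d_k$ is the normalization of $\sum_tW_{tk}\sum_iy_{ti}x_{ti}$, or zero if this vector vanishes. All these atoms lie in one subspace $E$ of dimension at most $T$, which does not depend on $W$. With $P_E$ the projection onto $E$,
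$$\mathbb E\sup_W\langle\epsilon,z_W(y)\rangle\le\mathbb E\sup_W\sum_k\Big\|\sum_tW_{tk}\sum_i\epsilon_{ti}P_Ex_{ti}\Big\|.$$
By Jensen's inequality we may replace the signs by standard normal variables, at the cost of a factor $\sqrt{\pi/2}$. The $t$-th inner sum then has covariance at most $n\lambda_t\mathrm{Id}_E$. By Jensen's inequality again, we may replace it by $\sqrt{n\lambda_t}\,g_t$, where the $g_t$ are independent standard normal vectors in $E$.

The matrix with columns $g_t$ has expected operator norm at most $\sqrt{\dim E}+\sqrt T\le2\sqrt T$ (Gordon, 1985). Also $\sum_k(\sum_t\lambda_tW_{tk}^2)^{1/2}\le\sqrt{KT\bar\lambda}$. Thus $\tau_*\le T\sqrt{2\pi nK\bar\lambda}$, and Theorem 4 gives
$$\mathcal R\le\alpha+\sqrt{2\alpha\beta}+3\beta,\qquad \alpha=2\sqrt{\frac{K\operatorname{tr}\hat C(\mathbf x)}{nT}},\qquad\beta=2\sqrt{\frac{2\pi K\bar\lambda}n}.$$

The covering argument of Maurer et al. (2014, Section 3.5) has an additional factor $\sqrt{\ln(16d/K)}$ in its second term, in ambient dimension $d$. Their bound is stated with the pooled eigenvalue $\lambda_{\max}(\hat C(\mathbf x))$ in place of $\bar\lambda$. That eigenvalue does not bound the squared weak parameter of this class, whereas $\bar\lambda$ does: for $K=T$ and $x_{ti}=e_t$, the squared weak parameter is $1$ and the pooled eigenvalue is $1/T$. Other dimension-free bounds, which we do not claim to dominate, appear in Maurer and Pontil (2013) and Maurer et al. (2016).

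## 4 Appendix

### 4.1 Proof of Lemma 5

This is Herbst's argument. Let $\epsilon^{(i)}$ be $\epsilon$ with the $i$-th sign reversed, and write $\operatorname{Ent}h=\mathbb E[h\ln h]-\mathbb Eh\ln\mathbb Eh$. Gross's logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 5.1) states that
$$\operatorname{Ent}(g^2)\le\mathbb E\sum_i\big(g(\epsilon)-g(\epsilon^{(i)})\big)_+^2 .$$
Let $z$ be a subgradient of $f$ at $\epsilon$. Then $f(\epsilon)-f(\epsilon^{(i)})\le2|z_i|$ and $\|z\|\le L$. For $g=e^{\lambda f/2}$, the $i$-th summand is therefore at most $\lambda^2z_i^2e^{\lambda f(\epsilon)}$. Hence
$$\frac d{d\lambda}\Big(\frac1\lambda\ln\mathbb Ee^{\lambda f}\Big)=\frac{\operatorname{Ent}(e^{\lambda f})}{\lambda^2\,\mathbb Ee^{\lambda f}}\le L^2 .$$
Since $\lambda^{-1}\ln\mathbb Ee^{\lambda f}\to\mathbb Ef$ as $\lambda\to0$, integration proves the lemma. ∎

### 4.2 Proof of Lemma 6

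(i) The coefficients $\binom{4/3}{j}$ with $j\ge2$ have absolute value at most $2/9$. The binomial series thus gives $\kappa(\theta)\le1+\frac29\,\theta^2/(1-\theta^2)$. With $\theta=u/(1+u)$,
$$(1+u)^{2/3}\kappa(\theta)\le(1+u)^{2/3}\Big(1+\frac29\cdot\frac{u^2}{1+2u}\Big)\le(1+u)^{2/3}+\frac29u^2 .$$
The coefficients $\binom{2/3}{2j}$ with $j\ge1$ are negative, and the first equals $-1/9$. So $(1+u)^{2/3}+(1-u)^{2/3}\le2-\frac29u^2$. The two estimates together prove (i).

(ii) In the exponential series, pair the terms of degrees $4-j$ and $4+j$ for $j=1,2,3$. By the arithmetic–geometric mean inequality, for $s\ge0$,
$$e^s-1\ge s^4\Big(\frac1{24}+\frac2{\sqrt{720}}+\frac2{\sqrt{1440}}+\frac2{\sqrt{5040}}\Big)\ge0.19\,s^4 .$$
Take $s=1.53\,w^{1/4}$ and note that $0.19\cdot1.53^4>1$. ∎
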